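# The Zero-Rate Minimum Distance of Codes with Causal Side Information at the Encoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest minimum distance that any causal encoder can achieve on the AWGN channel with known interference. For arbitrary real interference and an energy limit $nP$ on every transmitted sequence, a code of length $n$ with $K$ messages has squared distance at most $\frac{2(K+1)}{3K}nP$. For fixed $K$, an explicit peak-limited encoder meets this bound to within $O(\log n)$. As $K\to\infty$, the best squared distance per channel use is therefore $2P/3$. It is exactly $P/2$ for codes for Shannon's *associated* channel, and $P$ with non-causal knowledge. For fixed finite input and interference alphabets, the corresponding limit is given by a variational formula whose auxiliary random variables have no cardinality bound. For binary input with spacing $\Delta$ and two interference levels with spacing $h\le\Delta/6$, the formula evaluates to $(\Delta^2+h^2)^2/(2(\Delta+h)^2)$.

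## I. Introduction

Interference that is known to the transmitter arises in broadcasting and in data hiding. Costa [2] proved that Gaussian interference known in advance leaves the capacity of the AWGN channel unchanged. Erez, Shamai and Zamir [3] extended this to arbitrary interference and also studied the causal, or "dirty tape", problem. For causally known i.i.d. states, Shannon [4] showed that capacity is achieved by encoders that ignore past states. Such encoders are codes for an ordinary channel, called the *associated* channel.

At high SNR, the quality of a given code is decided by its minimum distance. Chen and Wornell [5] used this criterion to design quantization index modulation. Farmanbar, Oveis Gharan and Khandani [1], whose work is the closest to ours, derived the distance measure of the associated channel for finite alphabets. They also reduced code design for the binary-input associated channel to the design of binary codes in Hamming distance.

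Shannon's theorem justifies the restriction to the associated channel for capacity, but it says nothing about distance. Past states are known to be useful in multiple-access and helper problems [6], [7]. Bracher and Lapidoth [8] found the zero-error feedback capacity with causal state information, and noted that on a deterministic channel the state reveals the output to the encoder. Output feedback is known to let codes exceed the Plotkin bound [9], [10]. Here, however, the encoder learns nothing about the noise.

In this paper, we ask what replaces the bounds of Plotkin [11] and Rankin [12] when all causal encoders are allowed. That is, we seek the largest squared distance per channel use that is compatible with arbitrarily many messages. To our knowledge, this quantity has not been studied. For arbitrary real interference and an energy limit $nP$ on every transmitted sequence, its values are as follows.

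| Associated channel | All causal encoders | Non-causal encoders | No interference |
|:-:|:-:|:-:|:-:|
| $P/2$ | $2P/3$ | $P$ | $2P$ |

The first two entries are proved here, and the last two follow from classical results. Thus, forgetting past interference costs a factor $4/3$ (1.25 dB), and not knowing future interference costs a factor $3/2$ (1.76 dB). We also characterize the quantity for every pair of finite alphabets, which is the setting of [1].

Sections II to IV fix the encoders, the channel and the design criterion. Section V treats arbitrary interference. Section VI gives the formula for finite alphabets, and Section VII evaluates it for a family of binary channels. Section VIII concerns non-additive states, and Section IX concludes.

## II. Encoders with Side Information

Let $\mathcal X$ be the input alphabet and $\mathcal S$ the state alphabet. A *causal code* of length $n$ with $K\ge2$ messages sends

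$$x_i=f_i(w,s_1,\dots,s_i),\qquad 1\le i\le n,\quad w\in\{1,\dots,K\}.$$

Let $\mathcal T$ be the set of functions from $\mathcal S$ to $\mathcal X$. This is the input alphabet of the associated channel. Fixing $w$ and $s_1,\dots,s_{i-1}$ in $f_i$ leaves an element of $\mathcal T$, which we call the *current symbol*.

A causal code is an *associated code* if the current symbol depends only on $w$ and $i$. In a *non-causal code*, $x_i$ may depend on the whole state sequence.

## III. The Channel Model

The channel is

$$Y=X+S+N,$$

where $\mathcal X,\mathcal S\subseteq\mathbb R$ and $N$ is white Gaussian noise of variance $\sigma^2$. The receiver does not know the interference, and there is no feedback. We consider two settings.

*Finite alphabets.* As in [1], $\mathcal X$ and $\mathcal S$ are finite, $|\mathcal X|=M$, and there is no further input constraint. The interference is i.i.d., and each of its values has positive probability.

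*Arbitrary interference.* Here $\mathcal X=\mathcal S=\mathbb R$, and we require

$$\sum_{i=1}^n x_i^2\le nP\quad\text{for every message and every interference sequence.}\tag{1}$$

Note that (1) is stronger than a constraint on the expected energy.

The set of noiseless outputs of a symbol $t\in\mathcal T$ is denoted by

$$A(t)=\{t(s)+s:\ s\in\mathcal S\}.$$

## IV. The Code Design Criterion

Let $\mathbf y(w,\mathbf s)$ be the noiseless output sequence for message $w$ and interference sequence $\mathbf s$. The minimum distance of a code is

$$D=\inf\{\|\mathbf y(w,\mathbf s)-\mathbf y(w',\mathbf s')\|:\ w\ne w',\ \ \mathbf s,\mathbf s'\in\mathcal S^n\}.$$

For finite alphabets, the maximum likelihood error probability satisfies $\sigma^2\ln P_e\to-D^2/8$ as $\sigma\to0$. Indeed, decoding to the nearest noiseless output succeeds when the noise has norm less than $D/2$. Conversely, every decoder must distinguish the two closest outputs of different messages, each of which has a fixed positive probability.

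For an associated code, $D^2$ is the minimum of $\sum_i d_{\mathsf{SI}}^2(t_i,t_i')$ over pairs of codewords, where $d_{\mathsf{SI}}(t,t')$ is the distance between the sets $A(t)$ and $A(t')$. This is the criterion of [1].

The *zero-rate distance* of a class of codes is

$$\lim_{K\to\infty}\ \sup\{D^2/n\},$$

where the supremum is over codes in the class with $K$ messages and any length $n$. The supremum is nonincreasing in $K$. We write $\Theta$ for the limit over causal codes and $\Theta_{\mathsf a}$ for the limit over associated codes.

This number is a threshold. If $\delta>\Theta$, codes with $D^2\ge\delta n$ have a bounded number of messages. If $\delta<\Theta$, such codes exist at a positive rate. To obtain them, take an inner code with $K>1/\epsilon$ messages and $D^2/n\ge\Theta-\epsilon$. Concatenate it with a $K$-ary Gilbert–Varshamov code of relative Hamming distance $1-\epsilon$.

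## V. The Channel with Arbitrary Interference

We begin with a lemma on one channel use. It selects a separate interference value for each message, so that the outputs are close together relative to the energy spent.

**Lemma 1.** *Given $K\ge2$, $B>0$ and $\epsilon>0$, there is a finite set $\mathcal S_0\subset\mathbb R$ with the following property. For all $t_1,\dots,t_K:\mathcal S_0\to[-B,B]$, there are $s_1,\dots,s_K\in\mathcal S_0$ such that the outputs $y_w=s_w+t_w(s_w)$ and their mean $\bar y$ satisfy*

$$\sum_w (y_w-\bar y)^2\le\frac{1-K^{-2}}{3}\sum_w t_w(s_w)^2+\epsilon .$$

*Proof.* Let $\mathcal S_0=\{0,\eta,2\eta,\dots,L\}$, where $0<\eta\le1$ and $L$ is a multiple of $\eta$. In this proof, implied constants depend only on $K$ and $B$.

Fix $w$. The open intervals with center $s+t_w(s)$ and radius $|t_w(s)|+\eta$, for $s\in\mathcal S_0$, cover $[0,L]$. Choose a minimal subcover. None of its intervals contains another, so ordering them by center also orders both endpoints. Consecutive intervals then overlap. Hence consecutive centers with radii $r,r'$ are at distance $g\le r+r'$.

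For $z\in[0,L]$, let $y_w(z)$ be the nearest center in the subcover, and let $r_w(z)$ be its radius. Let $\bar y(z)$ be the mean of the $y_w(z)$. The functions $y_w$ and $\bar y$ are nondecreasing step functions that stay within $B+1$ of $z$.

For any such step function $u$, integration between the jumps gives

$$\int_0^L (z-u(z))^2dz=\sum_{\text{jumps }z\in(0,L)}\frac{(z-u(z-))^3-(z-u(z+))^3}{3}+O(1).\tag{2}$$

A jump of size $g$ contributes at least $g^3/12$, with equality when $z$ is the midpoint of $u(z-)$ and $u(z+)$. Equality therefore holds at every jump of every $y_w$.

Let $G$ be the sum of $g^3$ over the jumps of all the $y_w$ in $(0,L)$. If the $y_w$ jump by $g_w\ge0$ at some point, then $\bar y$ jumps by $\sum_w g_w/K$. The cube of this number is at least $\sum_w g_w^3/K^3$. By (2),

$$\int_0^L\sum_w(y_w-\bar y)^2dz=\int_0^L\Big[\sum_w(z-y_w)^2-K(z-\bar y)^2\Big]dz\le\frac{1-K^{-2}}{12}\,G+O(1).$$

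Between two consecutive centers in $[0,L]$, the integral of $r_w^2$ equals $\frac g2(r^2+r'^2)\ge g^3/4$. For each $w$, at most two of the jumps counted in $G$ involve a center outside $[0,L]$. Hence

$$G\le4\int_0^L\sum_w r_w^2\,dz+O(1).$$

Combining the last two inequalities, some $z\in[0,L]$ satisfies

$$\sum_w(y_w(z)-\bar y(z))^2\le\frac{1-K^{-2}}3\sum_w r_w(z)^2+O(1/L).$$

Here $y_w(z)=s_w+t_w(s_w)$ and $r_w(z)=|t_w(s_w)|+\eta$ for some $s_w\in\mathcal S_0$. It remains to take $\eta$ small and $L$ large. ∎

We next describe an encoder for a block of length $m$. It starts from a phase $\theta_1\in\mathbb R$, which carries the information. For $i=1,\dots,m$, it sets

$$y_i=\text{a point of }\theta_i+\mathbb Z\text{ nearest to }s_i,\qquad x_i=y_i-s_i,\qquad \theta_{i+1}=\theta_i+\frac{y_i}{m-i+1}.\tag{3}$$

This encoder is causal, and $|x_i|\le1/2$.

Without the phase update, (3) is Tomlinson–Harashima precoding [13], [14]. With the update, it is successive rounding onto a coset of a triangular lattice, as in [15], [16]. What matters is the choice of lattice. This choice was suggested by the root lattice $A_{m-1}$, whose cosets in its dual have squared norms $m\delta(1-\delta)$ with $\delta=j/m$ [17, Ch. 4].

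Let $\Phi$ be the function of period one with $\Phi(\delta)=\delta(1-\delta)$ on $[0,1]$.

**Lemma 2.** *Two runs of (3), with starting phases $\theta_1,\theta_1'$ and any two interference sequences, satisfy*

$$\|\mathbf y-\mathbf y'\|^2\ge m\,\Phi(\theta_1-\theta_1')-\tfrac14\ln(m+1).$$

*Proof.* Write $\Phi_i=\Phi(\theta_i-\theta_i')$. Fix $i$, and put $c=m-i+1$ and $e=y_i-y_i'$. Let $\delta$ be the fractional part of $\theta_i-\theta_i'$.

Since $e-\delta$ is an integer, $(e-\delta)(e-\delta+1)\ge0$. Equivalently,

$$e(1-2\delta)\ge\Phi_i-e^2 .$$

We also have $\Phi(u)\ge u(1-u)$ for every real $u$. Therefore,

$$\Phi_{i+1}=\Phi\Big(\delta+\frac ec\Big)\ge\Phi_i+\frac{e(1-2\delta)}c-\frac{e^2}{c^2}\ge\frac{c+1}{c}\Phi_i-\frac{c+1}{c^2}e^2 .$$

Using $c^2/(c+1)=c-1+1/(c+1)$ and $\Phi\le1/4$, we obtain

$$e^2\ge c\,\Phi_i-(c-1)\Phi_{i+1}-\frac1{4(c+1)} .$$

When summed over $i$, the first two terms telescope to $m\Phi_1$. Finally, $\sum_{c=1}^m 1/(c+1)\le\ln(m+1)$. ∎

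**Theorem 1.** *For arbitrary interference under constraint (1), every causal code of length $n$ with $K$ messages has*

$$D^2\le\frac{2(K+1)}{3K}\,nP .$$

*For fixed $K$, there are causal codes with $|x_i|\le\sqrt P$ whose squared distance is within $O_K(P\log n)$ of this bound. Consequently, $\Theta=2P/3$.*

*Proof.* We construct one interference sequence for each message, one position at a time. Suppose the first $i-1$ positions have been chosen. The $K$ current symbols are then determined, and by (1) they are bounded by $B=\sqrt{nP}$. Choose the $i$th interference values by Lemma 1.

Now use the identity $\sum_{w<w'}(y_w-y_{w'})^2=K\sum_w(y_w-\bar y)^2$, sum over $i$, and apply (1) to each message. This gives

$$\binom K2D^2\le K\Big(\frac{1-K^{-2}}3\,KnP+n\epsilon\Big).\tag{4}$$

Letting $\epsilon\to0$ proves the bound.

For the construction, scale so that $P=1/4$. Use one block of length $m=\lfloor n/K!\rfloor$ for each permutation $\pi$ of the messages, and send zeros in the remaining positions. In block $\pi$, message $w$ runs (3) from the phase $\pi(w)/K$.

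For two distinct messages, the average of $\Phi(\theta_1-\theta_1')$ over the blocks is

$$\frac1{K-1}\sum_{j=1}^{K-1}\frac jK\Big(1-\frac jK\Big)=\frac{K+1}{6K}=\frac{2(K+1)}{3K}P .$$

Summing Lemma 2 over the blocks completes the proof. ∎

### A. Comparison with the Associated Channel

No choice of associated-channel symbols can replace the phase update in (3). This follows from the next lemma, which is proved in Appendix A.

**Lemma 3.** *Bounded functions $t_1,\dots,t_K:\mathbb R\to\mathbb R$ satisfy*

$$\sum_{w<w'}d_{\mathsf{SI}}^2(t_w,t_{w'})\le\frac K4\sum_w\sup_s t_w(s)^2 .$$

**Theorem 2.** *For arbitrary interference under constraint (1), every associated code has*

$$D^2\le\frac{K}{2(K-1)}\,nP .$$

*Equality is attained for even $K$ and suitable $n$. Consequently, $\Theta_{\mathsf a}=P/2$.*

*Proof.* For a codeword $t_1\cdots t_n$, constraint (1) reads $\sum_i\sup_s t_i(s)^2\le nP$. Summing Lemma 3 over the positions gives $\binom K2D^2\le K^2nP/4$, which is the bound.

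For equality, let $P=1/4$ and use the two symbols that round the output to $\mathbb Z$ and to $\mathbb Z+\frac12$. Their squared distance is $P$. Use one position for each way of assigning the first symbol to exactly half of the messages. Any two codewords then differ in a fraction $K/(2(K-1))$ of the positions. ∎

For example, with four messages the supremum of $D^2/n$ is $2P/3$ for associated codes and $5P/6$ for causal codes.

### B. Comparison with Non-Causal Knowledge

The non-causal value follows from a standard covering argument. Take an output sequence of one message and present it as the interference for another message. By (1), this gives $D^2\le nP$.

In the other direction, Rogers [18] proved that $\mathbb R^n$ has lattice coverings by equal balls with density $e^{o(n)}$. Scale such a lattice to covering radius $\sqrt{nP}$, and let each message quantize the interference to its own coset, as in [5]. By a volume comparison, a maximal family of cosets at mutual distance at least $D$ has at least $(nP/D^2)^{n/2}e^{-o(n)}$ members. The non-causal zero-rate distance is therefore $P$.

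## VI. The $M$-ary Channel

We now fix finite alphabets $\mathcal X$ and $\mathcal S$. For a pair $(U,V)$ of real random variables, define

$$\Gamma(U,V)=\sup_{\tau}\ \inf_{y}\ E\big[(y(U)-y(V))^2\big].$$

The supremum is over Borel maps $\tau:\mathbb R\to\mathcal T$. The infimum is over *selections* of $\tau$, meaning Borel maps $y$ with $y(u)\in A(\tau(u))$ for all $u$.

One may view $(U,V)$ as a random edge of a graph. The encoder labels each vertex with a symbol, and the interference then chooses one output at each vertex.

**Theorem 3.** *For all finite alphabets $\mathcal X$ and $\mathcal S$,*

$$\Theta=\inf\{\Gamma(U,V):\ \Pr(U=V)=0\}.$$

*Proof.* Denote the right side by $\Gamma^*$.

*Upper bound.* Fix $(U,V)$ with $\Pr(U=V)=0$, and fix $\epsilon>0$. Partition $\mathbb R$ into finitely many intervals, say $K$, so that $U$ and $V$ lie in the same interval with probability at most $\epsilon$. Take any causal code with $K$ messages, and give each point $u$ the message indexed by its interval.

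We choose Borel functions $s_1(u),\dots,s_n(u)$ in turn. The first $i-1$ of them determine the current symbol $\tau_i(u)$. Choose a selection $y_i$ of $\tau_i$ with

$$E[(y_i(U)-y_i(V))^2]\le\Gamma(U,V)+\epsilon,$$

and let $s_i(u)$ be the least interference value that produces $y_i(u)$.

With probability at least $1-\epsilon$, the points $U$ and $V$ carry different messages. Summing over $i$ gives $(1-\epsilon)D^2\le n(\Gamma(U,V)+\epsilon)$. Hence $\Theta\le\Gamma^*$.

*Lower bound.* Fix $K\ge2$, $\gamma<\Gamma^*$ and an integer $k\ge1$. Let $\mathcal Y=\mathcal X+\mathcal S$, and let $B$ be its diameter. We first define an infinite schedule of blocks that does not refer to the block lengths. The lengths are chosen afterwards.

*Step 1: The record of a block.* In a block of length $km$, the encoder uses one symbol $t$ throughout. At the end of the block, it sorts the noiseless outputs and splits them into $k$ consecutive groups of size $m$. The *record* $\mathbf a\in A(t)^k$ consists of the first entry of each group.

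Fewer than $|\mathcal Y|$ groups are nonconstant. By the rearrangement inequality, sorting two real vectors does not increase their distance. Thus any two blocks of length $km$, with records $\mathbf a$ and $\mathbf a'$, satisfy

$$\frac{\|\mathbf y-\mathbf y'\|^2}{km}\ge\frac{\|\mathbf a-\mathbf a'\|^2}{k}-\frac{2|\mathcal Y|B^2}{k}.\tag{5}$$

Neither the set $A(t)^k$ nor the right side of (5) depends on $m$.

*Step 2: The schedule.* Let $H_0$ be the set of messages. Given a finite set $H_{j-1}$ of histories and a map $\tau_j:H_{j-1}\to\mathcal T$, put

$$H_j=\{(\omega,\mathbf a):\ \omega\in H_{j-1},\ \mathbf a\in A(\tau_j(\omega))^k\}.$$

A map on $H_i$ is also a map on every later $H_j$, by truncating histories.

We choose the maps $\tau_j$ in stages. At the start of a stage, list the finitely many maps from the current history set to $\mathcal T$, and then use them one after another. In this way, every map from any $H_i$ to $\mathcal T$ occurs as some $\tau_j$.

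Let $\Omega$ be the set of infinite histories. It is a closed subset of a countable product of finite sets, so it can be identified with a compact subset of $\mathbb R$. Let $\mathcal E\subset\Omega^2$ be the compact set of pairs with different messages. Write $\mathbf a_j(\omega)$ for the $j$th record of $\omega$, and define continuous functions on $\mathcal E$ by

$$c_j(\omega,\omega')=\frac1k\|\mathbf a_j(\omega)-\mathbf a_j(\omega')\|^2 .$$

*Step 3: Every probability measure $\lambda$ on $\mathcal E$ satisfies $\sup_j\int c_j\,d\lambda\ge\Gamma^*$.* Let $(U,V)$ have law $\lambda$, and fix $\epsilon>0$. Since $U\ne V$, there is a Borel map $\tau$ all of whose selections satisfy

$$E[(y(U)-y(V))^2]\ge\Gamma^*-\epsilon.$$

The sets determined by finite histories form an algebra that generates the Borel sets of $\Omega$. Hence $\tau$ can be approximated in measure by a function of a finite history. By Step 2, some $j$ then satisfies

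$$\Pr(\tau_j(U)\ne\tau(U))+\Pr(\tau_j(V)\ne\tau(V))\le\epsilon .$$

Each of the $k$ coordinates of $\mathbf a_j$ is a selection of $\tau_j$ on $\Omega$. It becomes a selection of $\tau$ after a change on the set where the two maps differ. Averaging over the coordinates gives

$$\int c_j\,d\lambda\ge\Gamma^*-\epsilon-B^2\epsilon,$$

which proves the claim.

*Step 4: The block lengths.* We show that some finite convex combination of the $c_j$ exceeds $\gamma$ everywhere on $\mathcal E$.

Suppose not. Then their convex hull is disjoint from the open convex set $\{g\in C(\mathcal E):\min g>\gamma\}$. By the Hahn–Banach and Riesz theorems, there is a nonzero signed measure $\lambda$ with $\int c_j\,d\lambda\le\int g\,d\lambda$ for all $j$ and all such $g$. Any nonnegative continuous function may be added to $g$, so $\lambda$ is nonnegative. Normalize $\lambda$, and let $g$ be a constant decreasing to $\gamma$. Then $\int c_j\,d\lambda\le\gamma$ for all $j$, contrary to Step 3.

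Since $\mathcal E$ is compact, the weights of the combination can be perturbed to positive rationals. Thus there are positive integers $m_1,\dots,m_J$ with

$$\sum_{j=1}^J m_jc_j>\gamma\sum_{j=1}^J m_j\quad\text{on }\mathcal E.\tag{6}$$

The code has $J$ blocks, and block $j$ has length $km_j$. Its symbol in block $j$ is $\tau_j$ applied to the message and the earlier records. This code is causal. Every finite history extends to an infinite one, so (5) and (6) give

$$D^2/n\ge\gamma-2|\mathcal Y|B^2/k .$$

Since $K$, $k$ and $\gamma<\Gamma^*$ were arbitrary, $\Theta\ge\Gamma^*$. ∎

This proof gives no bound on the code length. We also do not know whether finitely valued $U$ and $V$ suffice, so Theorem 3 is not claimed to give an algorithm for computing $\Theta$.

The constants of Section V are approached by finite alphabets.

**Corollary 1.** *Let $\mathcal X$ consist of $M\ge3$ equally spaced points with extremes $\pm\sqrt P$. For every finite $\mathcal S$,*

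$$\Theta\ge\Big(\frac{M\sqrt{2/3}-2}{M-1}\Big)^2P.$$

*For every $\epsilon>0$, some finite $\mathcal S$ has $\Theta\le2P/3+\epsilon$ and $\Theta_{\mathsf a}\le P/2+\epsilon$.*

*Proof.* Run the encoder of Theorem 1 with peak amplitude $M\sqrt P/(M-1)$. Transmit the point of $\mathcal X$ nearest to each input, but keep the unrounded values in the recursion. Each output moves by at most $\sqrt P/(M-1)$. The triangle inequality gives the lower bound.

For the bound on $\Theta$, apply Lemma 1 with $B=\sqrt P$ and $K$ large. The set $\mathcal S_0$ then does not depend on $n$, and (4) applies.

For the bound on $\Theta_{\mathsf a}$, let $F_{\mathcal S}$ be the left side of Lemma 3 with the functions restricted to a finite set $\mathcal S$. It is continuous on the compact space $(\mathcal X^{\mathbb R})^K$. As $\mathcal S$ grows, it decreases to a limit that is at most $K^2P/4$. By compactness, one finite $\mathcal S$ has $F_{\mathcal S}<K^2P/4+1$ everywhere. Associated codes for this $\mathcal S$ satisfy $\binom K2D^2\le n(K^2P/4+1)$, and we take $K$ large.

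Enlarging $\mathcal S$ cannot increase $\Theta$ or $\Theta_{\mathsf a}$, so the union of the two sets satisfies both bounds. ∎

The lower bound in Corollary 1 exceeds $P/2$ for all $M\ge12$, and it tends to $2P/3$ as $M\to\infty$.

## VII. The Binary Channel

For binary input, [1, Theorem 1] states that an associated code loses no distance by using only two symbols at maximum distance $d$. The Plotkin bound and its tightness then give $\Theta_{\mathsf a}=d^2/2$. For weak two-level interference, Theorem 3 gives the optimum over all causal encoders in closed form.

**Theorem 4.** *Let $\mathcal X$ consist of two points at distance $\Delta$, and let $\mathcal S$ consist of two points at distance $h$, where $0<h\le\Delta/6$. Then*

$$\Theta=\frac{(\Delta^2+h^2)^2}{2(\Delta+h)^2},\qquad\text{whereas}\qquad\Theta_{\mathsf a}=\frac{(\Delta^2-h^2)^2}{2(\Delta+h)^2}.$$

*Proof.* Center both alphabets at zero, and put $a=(\Delta-h)/2$ and $b=(\Delta+h)/2$. The four symbols have output sets

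$$\{a,b\},\qquad\{-a,-b\},\qquad\{-b,b\},\qquad\{-a,a\}.$$

Hence $d=2a=\Delta-h$, which gives the value of $\Theta_{\mathsf a}$. The claimed value of $\Theta$ is

$$v=\frac{(a^2+b^2)^2}{2b^2}.$$

Let $U,V$ be independent and uniform on $[0,1]$. Given $\tau$ and $z\in\mathbb R$, let $y(u)$ be a point of $A(\tau(u))$ nearest to $z$. Then

$$E[(y(U)-y(V))^2]=2\operatorname{Var}y(U)\le2E\big[\operatorname{dist}(z,A(\tau(U)))^2\big].$$

Average this over $z=\pm\zeta$, where $\zeta=(b^2-a^2)/(2b)$. For each of the four sets, the average squared distance is at most $a^2+\zeta^2=(b-\zeta)^2=v/2$. Thus $\Gamma(U,V)\le v$.

Appendix B shows that $\Gamma(U,V)\ge v$ for every pair with $\Pr(U=V)=0$. The result follows from Theorem 3. ∎

## VIII. A More General Channel Model

Consider $Y=f(X,S)+N$, with finite alphabets and an arbitrary real function $f$. This includes fading with finitely many gains. Theorem 3 holds with the same proof, once $A(t)$ is defined as $\{f(t(s),s):s\in\mathcal S\}$ and $\mathcal Y$ as the range of $f$.

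The sorting in Step 1 requires real outputs, so the proof does not cover complex or vector channels. Theorems 1, 2 and 4 use the additive form of the channel.

## IX. Conclusion

For arbitrary interference and an energy limit on every transmitted sequence, we found the best squared distance per channel use of causal codes for every number of messages. It tends to $2P/3$, and it is approached by Tomlinson–Harashima precoding with a phase driven by past outputs. Codes for the associated channel reach only $P/2$.

For finite alphabets, we gave a variational formula for the zero-rate distance and evaluated it for binary input with two interference levels and $h\le\Delta/6$. It remains open whether this formula is computable for all alphabets.

## Appendix A: Proof of Lemma 3

Choose $r_w>\sup_s|t_w(s)|$, and let $A_w$ be the closure of $A(t_w)$. Every real number is within $r_w$ of $A_w$. Hence each *gap* of $A_w$, meaning each component of its complement, has length at most $2r_w$. Also, $d_{ij}:=d_{\mathsf{SI}}(t_i,t_j)\le\min(r_i,r_j)$. Put

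$$W_{ij}=\frac{d_{ij}^2}{r_ir_j}\in[0,1].$$

We claim that for any three indices, the two smallest of the three values of $W$ have sum at most one. Call the indices $1,2,3$, with $r_3\le r_1,r_2$. The claim is clear if one of the distances is zero, so assume that all three are positive.

*Case 1: Some gap of $A_3$ meets both $A_1$ and $A_2$.* Then $d_{12}+d_{13}+d_{23}\le2r_3$. So the square roots $\alpha\le\beta\le\gamma$ of the three values of $W$ have sum at most two. Thus $\alpha\le\beta$ and $\alpha\le2-2\beta$, which give

$$\alpha^2+\beta^2\le\beta(2-2\beta)+\beta^2\le1.$$

*Case 2: No gap of $A_3$ meets both.* Take $q\in A_2$, and let $(p,p')$ be the gap of $A_1$ that contains it. Both $(p,q)$ and $(q,p')$ meet $A_3$. Hence $2r_1\ge p'-p\ge2(d_{13}+d_{23})$. In the same way, $r_2\ge d_{13}+d_{23}$. Since $r_3\ge d_{13},d_{23}$,

$$W_{13}+W_{23}\le\frac{d_{13}}{r_1}+\frac{d_{23}}{r_2}\le1 .$$

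This proves the claim.

We now use the familiar induction for Mantel's theorem. Consider any symmetric array $W$ on $k$ indices with entries in $[0,1]$ that satisfies the claim. Remove a pair $i,j$ with the largest entry. For every other index $l$, we have $W_{il}+W_{jl}\le1$. By induction from $k=0,1$,

$$\sum_{i<j}W_{ij}\le1+(k-2)+\frac{(k-2)^2}4=\frac{k^2}4 .$$

The claim remains true if indices are replicated, with entry zero between copies of the same index. Hence $\sum_{i<j}W_{ij}p_ip_j\le(\sum_i p_i)^2/4$ for positive integers $p_i$. By scaling and continuity, this holds for all positive reals $p_i$. Taking $p_i=r_i$ gives

$$\sum_{i<j}d_{ij}^2\le\frac14\Big(\sum_i r_i\Big)^2\le\frac K4\sum_i r_i^2 .$$

Letting each $r_w$ decrease to $\sup_s|t_w(s)|$ completes the proof. ∎

## Appendix B: The Lower Bound in Theorem 4

Let $\Pr(U=V)=0$. Symmetrizing the law of $(U,V)$ does not change $\Gamma$, so assume that it is symmetric. Put $q=(b^2-a^2)/(2b^2)$. Then

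$$v=(a^2+b^2)(1-q)=2a^2+(b^2-a^2)q .\tag{7}$$

The assumption $h\le\Delta/6$ gives

$$b^2\le2a^2,\qquad 2v\le(a+b)^2,\qquad v\le4ab-a^2-b^2 .\tag{8}$$

The first inequality holds because $b/a\le7/5$. The second holds because $\Delta^2+h^2\le\Delta(\Delta+h)$. For the third, note that

$$a^2+b^2-v=(a^2+b^2)q\ge\Delta h/2\ge2h^2=2(b-a)^2.$$

We use three symbols, indexed by colors $c\in\{-1,0,1\}$. Color $c=\pm1$ has output set $\{ca,cb\}$, and color $0$ has output set $\{-b,b\}$. For a Borel coloring $c(\cdot)$, define

$$\mu(u)=E[c(V)\mid U=u],\qquad \xi(u)=\Pr(c(V)=0\mid U=u)-q .$$

*Choice of the coloring.* We nearly minimize a quadratic potential, in the spirit of Lovász's local optimality argument for graph partitions [19]. Let

$$\phi(c)=\big(\sqrt2\,c,\ \mathbf 1[c=0]-q\big)\in\mathbb R^2.$$

For Borel maps $g$ into the triangle with vertices $\phi(-1),\phi(0),\phi(1)$, put $F(g)=E\langle g(U),g(V)\rangle$.

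The infimum of $F$ is approached by vertex-valued maps. To see this, take a finite partition that separates $U$ from $V$ with probability close to one. Give each cell an independent uniform random variable, and use it to round $g(u)$ to a vertex without bias. The expected change in $F$ is at most a constant times the probability that $U$ and $V$ share a cell.

Fix $0<\epsilon<1$, and choose a coloring $c$ such that $g=\phi(c)$ is within $\epsilon^2$ of the infimum. At a point $u$, the inner products of $\phi(1),\phi(-1),\phi(0)$ with $E[g(V)\mid U=u]$ are

$$2\mu,\qquad-2\mu,\qquad\xi,$$

up to the common term $-q\xi$. Let $g^*(u)$ be a vertex attaining the least of these. Let $\rho(u)\ge0$ be the amount by which the value for $c(u)$ exceeds the least value. By symmetry,

$$F(g+\epsilon(g^*-g))=F(g)-2\epsilon E\rho(U)+O(\epsilon^2).$$

The left side is at least $F(g)-\epsilon^2$, so $E\rho(U)=O(\epsilon)$. By the definition of $\rho$,

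$$\xi\le-2|\mu|+\rho\ \text{ if }c=0,\qquad\quad 2c\mu\le\min(0,\xi)+\rho\ \text{ if }c\ne0.\tag{9}$$

*A bound for every selection.* Define $\psi(c,y;c')$ by the following table.

| | $c'=c$ | $c'\ne c,\ c'\ne0$ | $c'\neq c,\ c'=0$ |
|:--|:-:|:-:|:-:|
| $c\ne0,\ y=ca$ | $0$ | $4a^2$ | $a^2+b^2$ |
| $c\ne0,\ y=cb$ | $0$ | $2v$ | $v$ |
| $c=0,\ y=\pm b$ | $0$ | $a^2+b^2-4ac'y$ | not applicable |

For all outputs $y,y'$ of colors $c,c'$, we have

$$(y-y')^2\ge\tfrac12\big[\psi(c,y;c')+\psi(c',y';c)\big].\tag{10}$$

This is trivial for equal colors. Up to symmetry, the remaining cases are as follows.

- If $c'=-c\ne0$ and $|y|=|y'|=a$, equality holds.
- If $c'=-c\ne0$ and one of the outputs has modulus $b$, the left side is at least $(a+b)^2$. By (8), this is at least both $4a^2$ and $2v$.
- If $c\ne0$, $c'=0$ and $y=ca$, equality holds.
- If $c\ne0$, $c'=0$ and $y=cb$, then by (8) the right side is at most $2ab-2acy'$. This equals $0$ for $y'=cb$, and it equals $4ab\le4b^2$ for $y'=-cb$.

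Take any selection $y(\cdot)$, and put $\Psi(u)=E[\psi(c(u),y(u);c(V))\mid U=u]$. By (10) and symmetry,

$$E[(y(U)-y(V))^2]\ge E\Psi(U).$$

When $c=c(u)\ne0$, the conditional probability that $c(V)=-c$ is $(1-q-\xi-c\mu)/2$. Using (7), (8) and (9), the three rows of the table give, respectively,

$$\begin{aligned}
\Psi-v&=(b^2-a^2)(\xi-2c\mu)-(2a^2-b^2)\,2c\mu\ \ge\ -a^2\rho,\\
\Psi-v&=-v\,c\mu\ \ge\ -v\rho/2,\\
\Psi-v&\ge-(a^2+b^2)\xi-4ab|\mu|\ \ge\ -(a^2+b^2)\rho .
\end{aligned}$$

Thus every selection satisfies $E[(y(U)-y(V))^2]\ge v-O(\epsilon)$. Letting $\epsilon\to0$ gives $\Gamma(U,V)\ge v$. ∎
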